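# Learning While Decoding: Nearly Optimal Inference for Adaptive Long Convolutions and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Long convolution sequence models can be decoded in $O(\log^2L)$ amortized time per token, provided that a filter tap never changes once it is known. This excludes filters learned from the context, where every tap changes at every token. We decode such filters in $O(\log L\log\log L)$ worst-case time per token, with no delay, on $O(\log L)$-bit words and to any inverse-polynomial accuracy. The result covers gradient descent and also recursive least squares, where the filter is refitted to the whole prefix at each position. It is optimal up to the $\log\log L$ factor. The method multiplies polynomial matrices online without ever leaving the frequency domain, and its rounding errors grow only polynomially. It also computes the $\mathrm{SU}(2)$ nonlinear Fourier transform and its inverse in $O(n\log n\log\log n)$ operations, improving on $O(n\log^2n)$.

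## 1 Introduction

Oncescu et al. (2024) showed that long convolution sequence models (LCSMs) can generate $L$ tokens in $O(L\log^2L)$ time. Their Flash Inference framework computes the influence of past inputs on future outputs ahead of time. It therefore needs *query independence*: this influence must not depend on tokens still to come. They close by asking which architectures get fast inference by construction, and how a filter can depend on the data causally.

A natural causal choice is to learn the filter from the prefix, by a gradient step or a least-squares fit at every token. These are the LMS and RLS filters of signal processing. Both violate query independence. For $N$ taps, their classical implementations take $\Theta(N)$ time per token, and block methods take about $\sqrt N$.

Splitting time recursively, as in superfast Toeplitz solvers, meets two obstacles. Each of the $\log L$ levels pays for long FFTs, which costs $\log^2L$ per token. Also, a learned filter feeds its own rounding errors back, and fast RLS recursions are well known for diverging. This paper overcomes both obstacles. The contributions are the following, stated for polynomially bounded parameters and inverse-polynomial accuracy.

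- **A framework without query independence.** Any mixer that shifts, linearly combines and takes inner products of a constant number of long vectors, with polynomial growth, runs in $O(\log L\log\log L)$ worst-case time per token (Theorem 4). Gradient descent on all taps is an instance.
- **Stable least squares at the same cost.** The guarantee holds for every bounded input sequence and includes all rounding errors (Theorem 6). With exponential forgetting, it extends to unbounded streams (Corollary 7).
- **A faster nonlinear Fourier transform**, in both directions (Corollary 8).
- **Limits.** Both learning rules need $\Omega(\log L)$ time per token (Theorem 9). Separate step sizes for the taps can force $\Omega(\sqrt N)$ exact operations per token (Proposition 10).

## 2 Setting and Related Work

### 2.1 Notations and Definitions

We identify a finite sequence $(f_k)$ with the Laurent polynomial $f=\sum_kf_kx^k$. Coefficients may be complex scalars, vectors or matrices. The *degree* of $f$ is the largest $|k|$ with $f_k\ne0$. We write $[x^k]f=f_k$ and

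$$\|f\|=\sum_k\|f_k\|_2,\qquad f^*=\sum_kf_k^\dagger x^{-k},\qquad f_+=\sum_{k\ge0}f_kx^k,$$

where $\|\cdot\|_2$ is the Euclidean or spectral norm. The norm $\|f\|$ is submultiplicative and bounds the values of $f$ on the unit circle. For scalar $f,g$, let $\langle f,g\rangle=\sum_kf_k\overline{g_k}$.

Each result has a precision parameter $p\ge2$ and an accuracy $\varepsilon\le1$, and we always assume $L,1/\varepsilon\le2^p$. A *word* is a fixed-point number with $O(p)$ bits, and inputs are presented rounded to words. Time counts rounded arithmetic operations and memory accesses. For $p=O(\log L)$ this is the usual word RAM. All algorithms are deterministic and use a one-time setup of $O(L\log L+p^{O(1)})$ operations.

### 2.2 Adaptive Long Convolutions

#### 2.2.1 The Inference Problem

Consider one channel of one layer, with $N\le L$ taps and real inputs $y_0,\dots,y_{L-1}$. Put $y_t=0$ for $t<0$, and let $Y_t=\sum_{k=0}^{N-1}y_{t-k}x^k$ be the current window. At position $t$ the mixer receives $y_t$ and must at once return

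$$z_t=\langle\rho^{(t)},Y_t\rangle .$$

It then receives feedback and changes its filter $\rho^{(t)}$. Feedback and later inputs may depend on everything returned so far. We study two rules.

**Gradient descent.** The feedback is a gate $\alpha_t\in[-1,1]$ and a scalar $e_t$, and

$$\rho^{(t+1)}=\alpha_t\rho^{(t)}+e_tY_t.\tag{1}$$

A gradient step on any loss of $z_t$ has this form. LMS is the case $\alpha_t=1$, $e_t=\mu(d_t-z_t)$, for a target $d_t$.

**Recursive least squares (RLS).** The feedback is a target $d_t$, and for a fixed $\lambda>0$,

$$\rho^{(t)}=\arg\min_{\rho\in\mathbb R^N}\ \lambda\|\rho\|_2^2+\sum_{s<t}\big(d_s-\langle\rho,Y_s\rangle\big)^2.\tag{2}$$

#### 2.2.2 Previous Work

**Fixed taps.** The $O(L\log^2L)$ algorithms of Oncescu et al. (2024) and Agarwal et al. (2024) are forms of online multiplication (Fischer and Stockmeyer, 1974; van der Hoeven, 1997). Van der Hoeven (2014) obtains $L\log L\,e^{O(\sqrt{\log\log L})}$. These methods are exact, and some let the filter be revealed gradually, but none revises a tap.

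**Learned taps.** LMS is due to Widrow and Hoff (1960). Wang et al. (2025) discuss such rules as sequence layers. RLS takes $O(N)$ time per sample by Ljung et al. (1978) and Cioffi and Kailath (1984). Slock and Kailath (1991) study the divergence of these recursions and propose stabilized variants.

The closest work is that of Benesty and Duhamel (1992), Slock and Maouche (1994) and Maouche and Slock (2000). They accumulate the updates of a block of $B$ samples and apply them by fast convolution. The FFT-based versions cost on the order of $B+(N/B)\log B$ per sample.

**Recursive methods.** Multiplying transfer matrices along a binary tree is the pattern of superfast Toeplitz solvers (Brent et al., 1980; Ammar and Gragg, 1988). Giorgi and Lebreton (2014) run it online to compute order bases. The same pattern gives $O(n\log^2n)$ nonlinear Fourier transforms (Wahls and Poor, 2015; Ni et al., 2025; Alexis and Thiele, 2026). Ni and Ying (2026) prove that logarithmic precision suffices for the inverse transform at that cost. Substituting the recent exact Fourier transforms of OpenAI (2026) and Yao and Liu (2026) saves less than a factor $(\log n)^{0.01}$.

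**Borrowed tools.** Resampling with short filters is classical (Crochiere and Rabiner, 1983) and underlies multilevel methods for linear transforms (Brandt, 1991). Spreading block computations over time follows Gardner (1995). Our least-squares recursion is built from the elementary factors of the generalized Schur algorithm (Kailath and Sayed, 1995), whose quadratic-time form was stabilized by Chandrasekaran and Sayed (1996). What we add is the use of local resampling inside an adaptive matrix product, together with the two error analyses that make it valid.

## 3 Fast Inference for Adaptive Convolutions

### 3.1 The Proposed Algorithm

#### 3.1.1 From a Changing Filter to a Running Product

Take rule (1) and the column $U=(1,\ x^N,\ Y,\ \rho)^\top$. Moving from position $t-1$ to position $t$ multiplies $U$ by

$$A=\begin{pmatrix}1&0&0&0\\0&1&0&0\\y_t&-y_{t-N}&x&0\\0&0&e_{t-1}&\alpha_{t-1}\end{pmatrix},\tag{3}$$

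where $e_{-1}=0$ and $\alpha_{-1}=1$. The output is an entry of $[x^0]UU^*$. The matrix $UU^*$ becomes $A(UU^*)A^*$, which is a linear update of degree at most one. So it is enough to solve the following problem.

**Definition (running product).** We are given a vector $v_0$ of constant dimension and degree at most $L$. At step $t=1,\dots,L$, we receive a square matrix $A_t$ of degree at most one and must return $[x^0]v_t$, where $v_t=A_tv_{t-1}$.

For $t\le0$ put $A_t=I$ and $v_t=v_0$. Let $\Phi(t,s)=A_t\cdots A_{s+1}$, with $\Phi(t,t)=I$. The instance is *$\Gamma$-bounded up to $T$* if $\|v_0\|\le\Gamma$ and $\|\Phi(t,s)\|\le\Gamma$ for all $s\le t\le T$.

The next $b$ answers depend only on the coefficients of $v_t$ with $|k|\le b$. We therefore keep, at each dyadic scale $b$, a central window of $v$ and the products of recent blocks of $b$ matrices.

#### 3.1.2 Changing Scale in the Frequency Domain

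An *array of size $n$* lists values at the $n$-th roots of unity. We identify it with its interpolant having exponents in $(-n/2,n/2]$. Multiplying arrays pointwise takes $O(n)$ time. It multiplies the interpolants and then *folds* exponents modulo $n$. Folding never increases the norm.

To change scale, we must move products to a finer grid and shorten windows. Done by a sharp truncation, each of these needs a full-length FFT. A smooth truncation only combines nearby samples. It distorts some coefficients, but we place the distortion where it cannot reach an answer.

Let $b_j=2^j$, $n_j=32b_j$ and $\delta=2^{-24p}$.

**Lemma 1.** *There is a function $\chi:\mathbb R\to[0,1]$, equal to $1$ for $|\theta|\le1/8$ and to $0$ for $|\theta|\ge3/16$, with the following property. Define*

$$C_jf=\sum_k\chi\big(k/(64b_j)\big)f_kx^k .$$

*For $\|f\|\le1/\delta$, each map below can be computed within $\delta$ in norm in $O(b_j\log p)$ time, and in $O(1)$ time if $j=0$.*

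- *$\mathrm{up}_j$ takes an array $f$ of size $n_j$ and returns $C_jf$ as an array of size $n_{j+1}$.*
- *$\mathrm{down}_j$ takes an array $f$ of size $n_{j+1}$ and returns $C_jf$ as an array of size $n_j$.*

The proof is in Appendix A.1. Note that $C_j$ keeps the coefficients with $|k|\le8b_j$, erases those with $|k|\ge12b_j$, and never increases the norm.

#### 3.1.3 The Schedule

For each level $j$ and each multiple $t$ of $b_j$, we compute arrays

$$P_j(t),\,Q_j(t)\approx\Phi(t,t-b_j),\qquad W_j(t)\approx C_jv_t .$$

The arrays $P_j$ and $W_j$ have size $n_j$, and $Q_j$ has size $n_{j+1}$. For $t\le0$ we use $Q_j(t)=I$ and $W_j(t)=C_jv_0$. The setup computes the latter within $\delta$, by FFT, for all $b_j\le2L$.

> **Algorithm 1: Running product**
>
> For each positive multiple $t\le L$ of $b_j$, job $(j,t)$ does the following. All products are pointwise.
>
> 1. If $j=0$, let $P_0(t)$ be the array of $A_t$. Otherwise let $P_j(t)=Q_{j-1}(t)\,Q_{j-1}(t-b_{j-1})$.
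> 2. Let $Q_j(t)=\mathrm{up}_j(P_j(t))$.
> 3. Let $s$ be the multiple of $2b_j$ in $\{t-3b_j,\ t-4b_j\}$, and let
> $$W_j(t)=\mathrm{down}_j\big(Q_j(t)\,Q_j(t-b_j)\cdots Q_j(s+b_j)\,W_{j+1}(s)\big).$$
>
> Spread job $(j,t)$ evenly over steps $t+b_j-1,\dots,t+2b_j-2$.
>
> At step $t$, return the average of the samples of $W_0(t)$.

**Proposition 2.** *The inputs of every job are ready when it starts, and every step takes $O(\log L\log p)$ time.*

*Proof.* Job $(0,t)$ runs in step $t$, when $A_t$ is known. The latest jobs that $(j,t)$ needs at the three relevant levels are $(j-1,t)$, $(j,t-b_j)$ and $(j+1,s)$. The first two end at step $t+b_j-2$. The third ends at step $s+4b_j-2\le t+b_j-2$.

A job costs $O(b_j\log p)$ and lasts $b_j$ steps. Each of the $O(\log L)$ levels runs one job at a time. ∎

**Proposition 3.** *Let $\Gamma\le2^p$. If the instance is $\Gamma$-bounded up to $T$, the answers at steps $t\le T$ have error at most $\varepsilon$. Moreover, $\|Q_j(t)-\Phi(t,t-b_j)\|\le\varepsilon/2$ for all jobs with $t\le T$.*

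A level-by-level estimate would lose a factor $\Gamma^{\Theta(\log L)}$ and require words of $\Theta(p\log L)$ bits. The proof, in Appendix A.2, avoids this loss. The cutoffs are nested so that, to first order, the intermediate ones have no effect on an error. Each error is then multiplied by at most two contiguous products $\Phi$, whatever its depth in the recursion.

### 3.2 Across-level Parallelization

Apart from $A_t$, a job only reads results completed before it starts. All levels can therefore run in parallel, and only the $O(1)$ operations of job $(0,t)$ separate the arrival of $A_t$ from the answer. In a deep model, the jobs with $j\ge1$ also run in parallel across layers.

### 3.3 Memory Considerations

Each level keeps a constant number of recent arrays, for $O(L)$ words in total. A job reads and writes $O(b_j)$ words, apart from FFTs of length $O(p)$. With a scratchpad of $O(p)$ words, running each job at once gives $O(\log L)$ amortized memory traffic per token. Theorem 9 shows that this is optimal.

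## 4 A Framework Without Query Independence

### 4.1 Architectural Properties

A *register mixer* holds a column $U$ of constantly many scalar polynomials, called registers, initially of degree at most $L$. We ask for three properties.

- **R.1 Shift-linear.** Step $t$ replaces $U$ by $A_tU$, where $A_t=A_t'+xA_t''$ for constant matrices $A_t',A_t''$.
- **R.2 Read by inner products.** The model sees the registers only through their pairwise inner products. It may choose $A_t$ as any function of its inputs and earlier readings.
- **R.3 Bounded growth.** Up to the current step, $\|U_0\|\le\Gamma$ and all products satisfy $\|A_t\cdots A_{s+1}\|\le\Gamma$.

Property R.3 is automatic for *triangular* mixers. Suppose the $r\times r$ matrices $A_t$ are lower triangular, with diagonal entries of norm at most $1$ and other entries of norm at most $B$. An entry of a product is a sum over index paths, and a path leaves the diagonal at most $r-1$ times. Choosing the times and destinations of these moves bounds the entry's norm by $(1+rLB)^r$.

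### 4.2 Main Result

**Theorem 4.** *A mixer satisfying R.1 and R.2 can be run for $L$ steps in $O(\log L\log p)$ worst-case time per step and $O(L)$ words, excluding the cost of choosing the $A_t$. As long as R.3 holds with $\Gamma\le2^p$, each reported inner product is within $\varepsilon$ of its exact value for the chosen matrices.*

*Proof.* Let $v_t$ list the entries of $U_tU_t^*$, so that $[x^0]v_t$ lists the inner products. The vector $v_t$ evolves by $A_t\otimes(A_t^*)^\top$, which has degree at most one. Contiguous products of these matrices have the form $\Phi\otimes(\Phi^*)^\top$, and so have norm at most $\Gamma^2$. Also $\|v_0\|\le\Gamma^2$, and the setup computes $v_0$ by FFT. Apply Propositions 2 and 3 with $2p$ in place of $p$. They hold for every sequence of matrices, including one chosen adaptively. ∎

**Corollary 5.** *Each of the following takes $O(\log L\log p)$ worst-case time per token.*

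1. *Computing the outputs of rule (1) within $\varepsilon$, when $|y_t|,|e_t|,\|\rho^{(0)}\|\le2^p$.*
2. *Computing the outputs of exact LMS within $\varepsilon$, when $|y_t|,|d_t|\le1$, $\rho^{(0)}=0$ and $0<\mu\le2/N$.*

*Proof.* Matrix (3) is triangular, which gives part 1.

For part 2, read and round with accuracy $\zeta=\varepsilon/(4L^2)$. The filter defined by the scalars we issue satisfies

$$\tilde\rho^{(t+1)}=(I-\mu Y_tY_t^\top)\tilde\rho^{(t)}+(\mu d_t+\eta_t)Y_t,\qquad|\eta_t|\le3\zeta .$$

Since $\|I-\mu Y_tY_t^\top\|_2\le1$, induction gives $\|\tilde\rho^{(t)}\|_2\le5t\sqrt N$. So the issued scalars are $L^{O(1)}$, and part 1 keeps applying. Likewise $\|\tilde\rho^{(t)}-\rho^{(t)}\|_2\le3t\sqrt N\zeta$. The output error is at most $\zeta+3LN\zeta\le\varepsilon$. ∎

A model with $M$ layers and $D$ channels can thus update every tap at every token in $O(MD\log L\log p)$ mixer time. As with ordinary rounding, the guarantee concerns each mixer on the inputs it actually receives.

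### 4.3 Least Squares

The recursion for least squares is not triangular, so both its growth and its sensitivity to wrong readings must be controlled. We treat every positive definite kernel of constant displacement rank.

**Theorem 6.** *Fix a constant $r$ and an $r\times r$ diagonal matrix $J$ with entries $\pm1$. For $G_0,\dots,G_{L-1}\in\mathbb C^r$, define*

$$K_{ts}=\sum_{k=0}^{\min(t,s)}G_{s-k}^\dagger JG_{t-k}.$$

*Assume $K\succeq2^{-p}I$ and $\|G_t\|_2,|d_t|\le2^p$. There is an algorithm that, at position $t$, receives $G_t$, returns*

$$\hat d_t=K_{t,<t}\,K_{<t,<t}^{-1}\,d_{<t}$$

*within $\varepsilon$, and then receives $d_t$. It uses $O(\log L\log p)$ worst-case time per position and $O(L)$ words.*

First prepend to $G_t$ two coordinates equal to $\mathbf 1_{t=0}$, with signs $+1$ and $-1$ in $J$. This leaves $K$ unchanged. The registers are the constant $1$, the entries of a vector $h$, a scalar $u$, and the entries of a square matrix $\Theta$.

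> **Algorithm 2: Online regression**
>
> Start with $h_{-1}=0$, $u_0=0$ and $\Theta_0=I$. At position $t$:
>
> 1. Set $h_t=G_t+xh_{t-1}$.
> 2. Using Theorem 4, read an approximation $g_t$ of $[x^0]\,J\Theta_t^*Jh_t$.
> 3. From the readings, return $-\langle(\Theta_tg_t)_1,\,u_t\rangle$, where the subscript selects the first coordinate.
> 4. Put $\sigma_t=g_t^\dagger Jg_t$, $\ \Pi_t=g_tg_t^\dagger J/\sigma_t$ and $B_t=I+(x-1)\Pi_t$.
> 5. Set $\Theta_{t+1}=\Theta_tB_t$ and $u_{t+1}=u_t+\overline{d_t}\,(h_t)_1$.

Lines 1 and 5 are steps of the form R.1, and lines 2 and 3 combine constantly many inner products. The vectors $\Theta_tg_t$ are exactly orthogonal with respect to $J$, however wrong the readings are. Appendix A.3 shows that they orthogonalize a slightly perturbed sequence $h_t$, and that the reading errors enter this perturbation additively. Theorem 6 is deduced there.

**Corollary 7.**

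1. *If $\lambda,1/\lambda,|y_t|,|d_t|\le2^p$, the RLS outputs (2) can be computed within $\varepsilon$ in $O(\log L\log p)$ worst-case time per token.*
2. *Consider an unbounded stream with $|y_t|,|d_t|\le1$ and forgetting factor $\gamma=e^{-1/\tau}$, where $\tau\ge N$. Put*
$$S_t=\sum_{s<t}\gamma^{t-s}Y_sY_s^\top,\qquad c_t=\sum_{s<t}\gamma^{t-s}d_sY_s .$$
*Let $0<\nu\le1$ and $\tau,1/\nu,1/\varepsilon\le2^p$. With $O(\log(\tau p)\log p)$ worst-case time per token and $O(\tau p)$ words, one can return $Y_t^\top S_t^{-1}c_t$ within $\varepsilon$ at every position where $S_t\succeq\nu I$.*

*Proof.* For part 1, take $G_t=(\sqrt\lambda\,\mathbf 1_{t=0},\ y_t,\ y_{t-N})^\top$ and $J=\mathrm{diag}(1,1,-1)$. Then $K_{ts}=\lambda\mathbf 1_{t=s}+\langle Y_t,Y_s\rangle$, so $K\succeq\lambda I$. The dual form of ridge regression gives $z_t=\hat d_t$. Part 2 is proved in Appendix A.4. ∎

When $\tau$, $1/\nu$ and $1/\varepsilon$ are polynomial in $N$, part 2 costs $O(\log N\log\log N)$ per sample, and its error bound does not grow with time.

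### 4.4 Beyond Sequence Models

The $\mathrm{SU}(2)$ nonlinear Fourier transform of $c_0,\dots,c_{n-1}\in\mathbb C$ is the pair of polynomials $(\alpha,\beta)$ defined by

$$F_0F_1\cdots F_{n-1}=\begin{pmatrix}\alpha^*&\beta\\-\beta^*&\alpha\end{pmatrix},\qquad F_k=\frac1{\sqrt{1+|c_k|^2}}\begin{pmatrix}1&c_kx^k\\-\overline{c_k}x^{-k}&1\end{pmatrix}.$$

Inverting it is a central step in finding phase factors for quantum signal processing.

**Corollary 8.** *Let $n,1/\varepsilon\le2^p$. Each of the following can be done within $\varepsilon$ using $O(n\log n\log p+p^{O(1)})$ operations on $O(p)$-bit words.*

1. *Computing $(\alpha,\beta)$ from $(c_k)$, when $|c_k|\le2^p$.*
2. *Recovering $(c_k)$ from $(\alpha,\beta)$, when $|\alpha|\ge2^{-p}$ on the closed unit disc.*

Ni et al. (2025) assume that $\alpha$ has no zero in the closed disc and that $|\beta|\le1-\eta$ on the circle. Since $|\alpha|^2+|\beta|^2=1$ on the circle, this implies our hypothesis when $2^{-p}\le\eta$. The proof is in Appendix A.5.

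## 5 Lower Bounds

We use Theorem 3 of Clifford and Jalsenius (2011), with the binary vector from its proof. For $n$ a power of two, there is a fixed $V\in\{0,1\}^n$ with the following property. Suppose $n$ symbols from $\{0,\dots,q-1\}$ arrive one at a time, and after each we must report the current entry of their convolution with $V$, modulo $q$. In the cell-probe model with $w$-bit cells, this takes $\Omega(\frac{\log q}{w}\log n)$ amortized probes per symbol.

**Theorem 9.** *Let $L=2N$ be a power of two and $|y_t|,|d_t|\le1$. With $O(\log L)$-bit words, computing the outputs of LMS with $\mu=1/N$, or of RLS with $\lambda=1$, within $L^{-2}$ requires $\Omega(\log L)$ amortized memory accesses per token.*

*Proof.* Take $n=q=N$. Feed $y_0=1$ and $y_1=\dots=y_{N-1}=0$, so that the first $N$ windows are the unit vectors. Use targets $d_t=V_t/N$ for LMS and $d_t=2V_t/N$ for RLS. In both cases $\rho^{(N)}=V/N$.

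Next feed the symbols divided by $N$. While the filter equals $V/N$, the output $z_t$ is the integer convolution divided by $N^2$, and it lies in $[0,1]$. Accuracy $1/(4N^2)$ determines it exactly. Reply with $d_t=z_t$, which leaves the filter unchanged under either rule. This solves the cited problem with constant overhead per symbol. ∎

Property R.1 cannot be extended to arbitrary coordinatewise scalings, at least for exact computation. An *online straight-line program* is a fixed sequence of exact operations $+,-,\times,\div$ on real constants and inputs already received. In this model, Algorithm 1 with exact full-length FFTs handles rule (1) in polylogarithmic time per token.

**Proposition 10.** *Let $N=m^2+1$. Put $\mu_k=1$ for $k\in\{m,2m,\dots,m^2\}$ and $\mu_k=0$ otherwise. Consider the rule $\rho_k^{(t+1)}=\rho_k^{(t)}+\mu_ke_ty_{t-k}$, with $\rho^{(0)}=0$. Every online straight-line program for its outputs spends at least $m(m-1)/4$ operations on any $m$ consecutive positions after position $N$.*

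*Proof.* We count parameters, as in Winograd (1970). We have

$$z_t=\sum_{s<t}e_s\sum_{i=1}^my_{t-im}y_{s-im}.$$

For $s<t$ in the given interval, the coefficient of $e_s$ is $(XX^\top)_{ts}$, where $X_{ti}=y_{t-im}$ is an $m\times m$ matrix of distinct indeterminates. These $m(m-1)/2$ coefficients are algebraically independent, because $XX^\top$ ranges over all positive semidefinite matrices.

Suppose the interval contains $c$ operations. Call an operand *external* if it is neither a result of these operations nor one of the interval's $e_s$. The at most $2c$ external operands are free of those $e_s$. Let $\mathbb F$ be the field they generate over $\mathbb R$. Every output after the first is a rational function of the interval's $e_s$ over $\mathbb F$, so its coefficients lie in $\mathbb F$. Hence $2c\ge m(m-1)/2$. ∎

## 6 Conclusion and Further Work

A long convolution can be refitted at every token, by gradient descent or by least squares, within a factor $O(\log\log L)$ of the time needed to decode a frozen one. Logarithmic word length is enough, and there are no latency spikes. Properties R.1–R.3 give a way to design other causal, data-dependent filters with the same cost.

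The $\log\log L$ gap remains open. It comes entirely from Lemma 1, so linear-time resampling would close it. Our constants are large, and we have neither implemented the algorithm nor tested the modelling quality of these layers.

## A Proofs

### A.1 Proof of Lemma 1

Let $m=60\lceil\log_2(4/\delta^2)\rceil=O(p)$ and

$$\psi(\theta)=\Pr\big[\mathrm{Bin}(m,\cos^2\pi\theta)\ge0.77m\big]=\sum_{|a|\le m}\psi_ae^{2\pi ia\theta}.$$

The coefficients $\psi_a$ are dyadic rationals with $O(p)$ bits, computable in $p^{O(1)}$ time. We have $\cos^2(\pi/8)>0.85$ and $\cos^2(3\pi/16)<0.692$. By Hoeffding's inequality, $\psi$ is within $e^{-2m(0.078)^2}\le\delta^2/4$ of $1$ for $|\theta|\le1/8$, and equally close to $0$ for $3/16\le|\theta|\le1/2$. Define $\chi=\psi$ for $1/8<|\theta|<3/16$, and as prescribed elsewhere.

Let $n=64b_j$ and $\omega=e^{2\pi i/n}$. For an array $f$ of size $n$,

$$\sum_k\psi(k/n)f_k\,\omega^{lk}=\sum_{|a|\le m}\psi_a\,f(\omega^{l+a}).$$

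So a cyclic convolution of the samples with $2m+1$ taps computes $C_jf$ within $\delta^2\|f\|/4$. If $n\le4m$, fold the taps during setup and use FFTs of length $n$. Otherwise cut the samples into overlapping blocks and use FFTs of length $\Theta(m)$. The cost is $O(n\log\min(n,m))$.

For $\mathrm{down}_j$, apply this filter and keep the even samples. This folds the result, which does not affect $C_jf$ because its degree is below $n_j/2$.

For $\mathrm{up}_j$, double the samples, insert zeros between them, and apply the filter. Before filtering, the array represents $f+x^{n/2}f$, folded modulo $n$. All exponents of the second term have absolute value at least $16b_j$, so $C_j$ erases it.

In both cases the error so far is at most $\delta/2$. The FFTs have $O(\log p)$ layers, each of which enlarges values and errors by at most a constant factor. An error $\eta$ in every sample changes the norm by at most $n\eta$. Hence words of $O(p)$ bits keep the rounding error below $\delta/2$. ∎

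### A.2 Proof of Proposition 3

Job $(j,t)$ depends only on $v_0$ and $A_1,\dots,A_t$, so we consider jobs with $t\le T$. Choose the word length so that $P_0(t)$ and each pointwise product are computed within $\delta$ in norm. The inductions below keep all norms under $32\Gamma^6\le1/\delta$, so Lemma 1 applies throughout.

**Products.** Let $E_j(t)=C_jP_j(t)-\Phi(t,t-b_j)$, which has degree at most $12b_j$. We show by induction on $j$ that

$$\|E_j(t)\|\le14L\Gamma^3\delta\le\sqrt\delta.\tag{4}$$

For $j=0$ the norm is at most $\delta$.

For a block at level $j+1$, let $\Phi',E'$ belong to its later half and $\Phi'',E''$ to its earlier half. The two arrays being multiplied are within $\delta$ of $\Phi'+E'$ and $\Phi''+E''$. Therefore

$$P_{j+1}(t)=\Phi'\Phi''+\Phi'E''+E'\Phi''+R,$$

where $\|R\|\le\|E'\|\|E''\|+2(\Gamma+1)\delta+\delta^2+\delta\le7\Gamma\delta$. The first three terms have degree at most $13b_j\le8b_{j+1}$, so neither folding nor $C_{j+1}$ changes them. Hence

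$$E_{j+1}(t)=\Phi'E''+E'\Phi''+C_{j+1}R .$$

Unroll this identity down to the leaves. Each of the fewer than $2L$ nodes contributes a term of norm at most $7\Gamma\delta$. That term is multiplied on the left by the product of all later matrices in the block, and on the right by the product of all earlier ones. Both products have norm at most $\Gamma$, which proves (4). Consequently

$$\|Q_j(t)-\Phi(t,t-b_j)\|\le15L\Gamma^3\delta\le\varepsilon/2.\tag{5}$$

**Windows.** We show by induction on $t$ that

$$\|W_j(t)-C_jv_t\|\le2^{11}L^2\Gamma^9\delta\le\varepsilon/2.\tag{6}$$

For $t\le0$ the error is at most $\delta$. Since $\|v_t\|\le\Gamma^2$, the bound (6) implies $\|W_j(t)\|\le2\Gamma^2$.

In line 3, replace the at most four factors $Q_j$ by the exact products. By (5), the result changes by at most $4\cdot15L\Gamma^3\delta\cdot(2\Gamma)^3\cdot2\Gamma^2$. The polynomial $\Phi(t,s)W_{j+1}(s)$ has degree at most $36b_j$. Folding it modulo $64b_j$ only affects exponents with $|k|\ge28b_j$, which $C_j$ erases. Thus

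$$W_j(t)=C_j\big(\Phi(t,s)W_{j+1}(s)\big)+R_j,\qquad\|R_j\|\le2^{10}L\Gamma^8\delta.\tag{7}$$

Follow the dependencies upward. Put $t_j=t$, and let $t_{i+1}$ be the value of $s$ in job $(i,t_i)$. Stop at the first level $\ell$ with $t_\ell\le0$. Equation (7) holds for each job on this chain, with a remainder $R_i$.

For $i>j$ we have $t-t_i\le4(b_i-b_j)$, so $12b_j+(t-t_i)\le8b_i$. The coefficients kept by $C_j$ therefore depend only on coefficients that $C_i$ leaves unchanged:

$$C_j\big(\Phi(t,t_i)\,C_if\big)=C_j\big(\Phi(t,t_i)\,f\big)\quad\text{for every }f.\tag{8}$$

Substitute (7) into itself along the chain, and remove each inner cutoff by (8). At the top, write $W_\ell(t_\ell)=C_\ell v_0+R_\ell$ with $\|R_\ell\|\le\delta$. We obtain

$$W_j(t)=C_jv_t+R_j+\sum_{i=j+1}^{\ell}C_j\big(\Phi(t,t_i)R_i\big).$$

There are at most $\log_2L+2\le2L$ error terms, each of norm at most $2^{10}L\Gamma^9\delta$. This proves (6).

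Finally, the average of the samples of $W_0(t)$ is its constant coefficient, and $[x^0]C_0v_t=[x^0]v_t$. ∎

### A.3 Proof of Theorem 6

For vector Laurent polynomials, let $[f,g]=[x^0]g^*Jf$. This is a Hermitian form with $|[f,g]|\le\|f\|\|g\|$, and $K_{ts}=[h_t,h_s]$. Put

$$\phi=\big(-K_{t,<t}K_{<t,<t}^{-1},\ 1\big),\qquad q_t=\sum_{s\le t}\phi_sh_s .$$

Then $q_t$ is the unique element of $h_t+\mathrm{span}(h_0,\dots,h_{t-1})$ orthogonal to that span. Since $(h_s)_1=x^s$, we have $\hat d_t=-\langle(q_t)_1,u_t\rangle$. We must show that $\tilde q_t=\Theta_tg_t$ is close to $q_t$.

Below, $g_t$ is the vector actually read, and $\Pi_t,B_t,\Theta_t$ are the exact objects it defines. Rounding the step matrices is already covered by Theorem 4.

**Step 1: identities for arbitrary readings.** Suppose $\sigma_s\ne0$ for $s<t$. We have $\Pi_s^2=\Pi_s$ and $\Pi_s^\dagger J=J\Pi_s$, so

$$B_s^{-1}=I+(x^{-1}-1)\Pi_s=JB_s^*J .$$

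Hence multiplication by $B_s$ preserves the form, and $\Theta_t^{-1}=J\Theta_t^*J$ has no positive powers of $x$. For $s<t$,

$$[\tilde q_t,\tilde q_s]=[B_{s+1}\cdots B_{t-1}g_t,\ x^{-1}g_s]=0,\tag{9}$$

because the first argument has no negative powers. From the definitions, we also have

$$g_t=\tilde q_t(1),\qquad\Theta_t=I+(x-1)\sum_{s<t}\tilde q_s\,g_s^\dagger J/\sigma_s.\tag{10}$$

Every vector polynomial $f$ satisfies $f=B_s(B_s^{-1}f)_++\Pi_sf(0)$, and $\Pi_sf(0)$ is a multiple of $g_s$. Apply this to $(\Theta_s^{-1}f)_+$ for $s=0,\dots,t-1$, and multiply by $\Theta_s$. Since $B_s^{-1}$ has no positive powers, the identities telescope to

$$f\in\Theta_t(\Theta_t^{-1}f)_++\mathrm{span}(\tilde q_0,\dots,\tilde q_{t-1}).\tag{11}$$

**Step 2: backward error.** Let $\eta_t=[x^0]\Theta_t^{-1}h_t-g_t$ be the reading error. Let $a_t=(\Theta_t^{-1}h_{t-1})_+$, so that $a_0=0$. From $h_t=G_t+xh_{t-1}$ we get

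$$(\Theta_t^{-1}h_t)_+=g_t+\eta_t+xa_t.\tag{12}$$

Take (12) at an index $s<t$, multiply it by $B_s^{-1}$, and keep the nonnegative powers. As $B_s^{-1}g_s=x^{-1}g_s$, this gives $a_{s+1}=(I-\Pi_s)\eta_s+xB_s^{-1}a_s$. Multiplying by $\Theta_{s+1}$ yields

$$\Theta_{s+1}a_{s+1}=\Theta_s(I-\Pi_s)\eta_s+x\,\Theta_sa_s .$$

Thus old errors are only shifted. Combining this with (11) and (12), we get

$$h_t-\xi_t\in\tilde q_t+\mathrm{span}(\tilde q_0,\dots,\tilde q_{t-1}),\qquad\xi_t=\Theta_t\eta_t+\sum_{s<t}x^{t-s}\Theta_s(I-\Pi_s)\eta_s.\tag{13}$$

**Step 3: growth.** Let $\Lambda=10L2^p$, so that $\|h_t\|\le\Lambda-1$ and $K\succeq(2/\Lambda)I$. Ask for each vector of readings to Euclidean accuracy $\zeta=\varepsilon\Lambda^{-45}$. We prove by induction on $t$ that

$$\|\eta_t\|_2\le\zeta,\qquad\sigma_t\ge1/\Lambda,\qquad\|\tilde q_t\|\le\Lambda^6.\tag{14}$$

Assume (14) for all $s<t$. By (10), $\|\Pi_s\|\le\Lambda^{13}$ for $s<t$, and $\|\Theta_s^{-1}\|=\|\Theta_s\|\le\Lambda^{15}$ for $s\le t$.

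Any interval of the steps issued so far acts on the rows of $\Theta$ by some $\Theta_s^{-1}\Theta_{s'}$ with $s\le s'\le t$, of norm at most $\Lambda^{30}$. The other registers $(1,h,u)$ form a separate triangular mixer. So R.3 holds with a bound $\Gamma=\Lambda^{O(1)}$ that is fixed in advance. Theorem 4, with precision parameter $O(p)$, gives $\|\eta_t\|_2\le\zeta$.

By (13), $\|\xi_s\|\le\zeta':=\Lambda^{30}\zeta$ for $s\le t$. Let $\tilde h_s=h_s-\xi_s$, and let $\tilde K$ be the Gram matrix of $\tilde h_0,\dots,\tilde h_t$. Then

$$\|\tilde h_s\|\le\Lambda,\qquad\|\tilde K-K_{\le t,\le t}\|_2\le2\Lambda^2\zeta',\qquad\tilde K\succeq I/\Lambda .$$

By (9) and (13), the $\tilde q_s$ are the exact Gram–Schmidt orthogonalization of the $\tilde h_s$. That is,

$$\tilde q_t=\sum_{s\le t}\tilde\phi_s\tilde h_s,\qquad\tilde\phi=\big(-\tilde K_{t,<t}\tilde K_{<t,<t}^{-1},\ 1\big).$$

The entries of $\tilde K$ are at most $\Lambda^2$ in absolute value. So $\|\tilde\phi\|_1\le\Lambda^5$ and $\|\tilde q_t\|\le\Lambda^6$. Also $\sigma_t=[\tilde q_t,\tilde q_t]=\tilde\phi\tilde K\tilde\phi^\dagger\ge1/\Lambda$. This proves (14). In particular, $B_t$ is defined and can be computed to the required accuracy with $O(p)$ bits.

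**Step 4: the output.** Both $\phi K_{\le t,<t}$ and $\tilde\phi\tilde K_{\le t,<t}$ vanish, so

$$(\tilde\phi-\phi)_{<t}\,K_{<t,<t}=\tilde\phi\,(K-\tilde K)_{\le t,<t}.$$

Hence $\|\tilde\phi-\phi\|_2\le\Lambda^8\zeta'$, and

$$\|\tilde q_t-q_t\|\le\Lambda\|\tilde\phi-\phi\|_1+\zeta'\|\tilde\phi\|_1\le\Lambda^{11}\zeta' .$$

This changes the inner product with $u_t$ by at most $\Lambda^{42}\zeta$. The readings in line 3 add at most $\|g_t\|_2\,\zeta\le\Lambda^6\zeta$. With the final rounding, the total is below $\varepsilon$.

The algorithm makes two steps per position on constantly many registers, so Theorem 4 gives the time and memory bounds. ∎

### A.4 Proof of Corollary 7, Part 2

Set $\lambda=\varepsilon\nu^2/(48\tau^2)$ and $H=\lceil2\tau\ln(\tau^2/\lambda)\rceil$. Then $2N\le H=O(\tau p)$.

At each multiple $t_0$ of $H$, start a run of part 1 of length $2H$, with ridge parameter $\lambda$. Its $i$-th input is $\gamma^{-i/2}y_{t_0+i}$ and its $i$-th target is $\gamma^{-i/2}d_{t_0+i}$. These numbers are at most $e^{H/\tau}=2^{O(p)}$ in absolute value. All runs share one read-only setup, and at most two are active at a time.

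At position $t=t_0+i$, use the oldest active run, so that $t_0=0$ or $i\ge H$. Return its output multiplied by $\gamma^{i/2}$.

Let $\bar Y_s$ be $Y_s$ with the inputs before $t_0$ set to zero, and define $\bar S_t,\bar c_t$ from these windows. Note that $\bar Y_t=Y_t$. With $\Delta=\mathrm{diag}(\gamma^{k/2})_{k<N}$, the run's $i$-th window is $\gamma^{-i/2}\Delta\bar Y_{t_0+i}$. Substituting into the normal equations shows that the exact rescaled output is

$$Y_t^\top\big(\lambda\gamma^i\Delta^{-2}+\bar S_t\big)^{-1}\bar c_t .$$

The ridge term has norm at most $3\lambda$, because $N\le\tau$.

If $t_0=0$, then $\bar S_t=S_t$ and $\bar c_t=c_t$. Otherwise only the summands with $s<t_0+N$ differ, each by at most $2N$ before weighting. Their weights add up to at most $\tau e^{-H/(2\tau)}\le\lambda/\tau$. So the matrix and the vector above are within $5\lambda\le\nu/2$ of $S_t$ and $c_t$.

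Using $S_t\succeq\nu I$ and $\|c_t\|_2\le\tau\sqrt N$, the output differs from $Y_t^\top S_t^{-1}c_t$ by at most

$$\sqrt N\cdot\frac2\nu\cdot5\lambda\Big(1+\frac{\tau\sqrt N}{\nu}\Big)\le\frac{20\tau^2\lambda}{\nu^2}\le\frac\varepsilon2 .$$

Running part 1 with accuracy $\varepsilon/4$ completes the proof. ∎

### A.5 Proof of Corollary 8

**Forward transform.** Let $Z=\mathrm{diag}(x,1)$. Then $F_k=Z^kF_k(1)Z^{-k}$, so

$$F_0\cdots F_{n-1}\,Z^n=(F_0(1)Z)\cdots(F_{n-1}(1)Z).$$

Every contiguous product on the right is unitary on the circle and has at most $n+1$ coefficients. Its norm is therefore at most $n+1$. Feed the factors from right to left, padded with identities to a length $L$ that is a power of two. Run lines 1 and 2 of all jobs of Algorithm 1, and apply one inverse FFT to $Q_{\log_2L}(L)$. Proposition 3 gives the accuracy.

**Inverse transform.** Apply Theorem 6 with $G_t=(\alpha_t,\beta_t)^\top$, $J=I$ and $d_t=\beta_t$. Let $T(f)$ be the lower triangular Toeplitz matrix of a power series $f$. Then

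$$K=T(\alpha)T(\alpha)^\dagger+T(\beta)T(\beta)^\dagger\succeq2^{-2p}I,$$

since $T(\alpha)^{-1}=T(1/\alpha)$ has norm at most $\sup_{|x|\le1}|1/\alpha|\le2^p$. As $|\alpha_0|\ge2^{-p}$, it suffices to prove

$$c_t=(\beta_t-\hat d_t)/\alpha_0.\tag{15}$$

This identity is a form of the link between layer stripping and Cholesky factorization used by Ni et al. (2025). We verify it directly.

Write

$$F_0\cdots F_t=\begin{pmatrix}u^*&w\\-w^*&u\end{pmatrix}.$$

By induction on $t$, the entries $u,w$ are polynomials of degree at most $t$, with $u_0>0$ and $w_t=c_tu_0$. The inverse of this matrix maps $(\beta,\alpha)^\top$ to the second column of $F_{t+1}\cdots F_{n-1}$. That product is the transform of a shifted sequence, conjugated by $Z^{t+1}$. Therefore

$$u\beta\equiv w\alpha\pmod{x^{t+1}},\qquad u^*\alpha+w^*\beta\ \text{ has no negative powers.}\tag{16}$$

Let $h_s=\sum_{k\le s}G_{s-k}x^k$, and define $q_t$ from these vectors as in Appendix A.3. Put $q=\sum_{k=0}^t(u_{t-k},w_{t-k})^\top x^k$.

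Let $\kappa$ be the power series $u/\alpha$. The first part of (16) gives $(u,w)\equiv\kappa\cdot(\alpha,\beta)$ modulo $x^{t+1}$, which means $q=\sum_{i=0}^t\kappa_ih_{t-i}$. The second part gives

$$[h_s,q]=[x^{s-t}](u^*\alpha+w^*\beta)=0\quad\text{for }s<t .$$

Hence $q=\kappa_0q_t$, with $\kappa_0=u_0/\alpha_0$. Comparing the constant terms of the second coordinates gives $w_t=\kappa_0(\beta_t-\hat d_t)$, which is (15). ∎
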